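# When Noise Splits the Minimizer of Dual Principal Component Pursuit for a Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) fits a hyperplane in $\mathbb R^D$ to $N$ inliers among $M$ outliers. Without noise, the true normal is the only critical point in a large spherical cap, even for nearly quadratically many random outliers. With noise of level $\sigma$, existing theory only confines the critical points to a neighborhood of the normal. We determine how far this can be improved in the random spherical model, for fixed $D$, $0<\sigma\le1$ and $N\le M=o(N^2)$. The cap has a unique local minimizer with probability tending to one if and only if $\sigma M/N\to0$. If $\sigma M/N\to\infty$, the number of local minimizers has exact order $(\sigma M/N)^{D-1}$ and their diameter has exact order $\sigma^2M/N^2$, both in probability.

## 1. Introduction

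Given unit vectors $x_1,\dots,x_{N+M}\in\mathbb R^D$, of which $N$ lie near an unknown hyperplane, DPCP (Tsakiris & Vidal, 2018) estimates the normal by solving

$$\min_b\ f(b):=\sum_i|x_i\cdot b|\quad\text{s.t.}\quad |b|=1.\tag{1}$$

For noiseless random data, Zhu et al. (2018) proved two facts that hold with up to order $N^2$ outliers. The global minimizer is the true normal, and no other critical point lies near it. They also showed that a projected subgradient method, DPCP-PSGM, converges to it.

Ding et al. (2019) extended the first fact to noisy inliers: the global minimizer stays close to the normal, and the quadratic outlier tolerance survives. Their counterparts of the other results are weaker. Their Lemma 2 confines the relevant critical points to a neighborhood of the normal, and their Theorem 3 shows that DPCP-PSGM reaches such a neighborhood.

One might expect a finer analysis to restore uniqueness, because the expected objective is strongly convex near the normal. For smooth losses, such curvature passes to the empirical objective in large samples (Mei et al., 2018). We show that it fails to do so for (1), and we quantify the failure. Our results concern the random model of Ding et al. (2019) for a hyperplane, with $D$ fixed, $0<\sigma\le 1$ and $N\le M=o(N^2)$.

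- The local minimizer near the normal is unique with probability tending to one if and only if $M=o(N/\sigma)$. The outlier tolerance for uniqueness is therefore linear in $N$.
- If $\sigma M/N\to\infty$, the number of local minimizers near the normal has order $(\sigma M/N)^{D-1}$ in probability. We also find its mean, with the exact constant.
- In that regime, the local minimizers and the critical points near the normal both have diameter of order $\sigma^2M/N^2$. Each local minimizer traps DPCP-PSGM when the method starts nearby with small steps.

The main difficulty is the lower bound in probability, since a large mean could be caused by rare datasets. We bound the count below by an approximation to the local time of a Gaussian field, and prove that this local time is positive whenever the field has a zero. All proofs are in the appendices.

## 2. Local Optimality for Noisy DPCP

### 2.1. Background and setting

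Let $d=D-1\ge1$, let $\nu\in\mathbb S^d$ be the true normal, and write $P_b=I-bb^\top$.

**Definition 1** (Random spherical model; Ding et al., 2019). *All points are independent. The $M$ outliers are uniform on $\mathbb S^d$. Each of the $N$ inliers has the form $z/|z|$ with $z\sim\mathcal N(0,\frac1dP_\nu+\frac{\sigma^2}{D}I)$.*

We let $N\to\infty$, allow $M$ and $\sigma$ to depend on $N$, and assume throughout that

$$D\text{ is fixed},\qquad N\le M=o(N^2),\qquad 0<\sigma\le1.\tag{2}$$

Two parameters govern the results:

$$A:=\frac{\sigma M}{N},\qquad r:=\frac{\sigma^2M}{N^2}=\frac{A^2}{M}.$$

By (2), $\sqrt r=o(\sigma)$.

Let $\theta(b)$ be the angle between $b$ and $\nu$, and let $\mathcal C(\alpha)=\{b:\theta(b)\le\alpha\}$. We fix any $\alpha\in(0,\pi/2)$ and denote by $Z$ the number of local minimizers of (1) in $\mathcal C(\alpha)$. Diameters on the sphere are angular.

Constants $c,C>0$ may depend on $D$ and $\alpha$. We write $Y=\Theta_P(y)$ if $\limsup_N\mathbb P(Y\notin[y/K,Ky])\to0$ as $K\to\infty$.

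### 2.2. Population quantities and concentration

With $\operatorname{sign}(0)=0$, put

$$g(b)=\sum_i\operatorname{sign}(x_i\cdot b)\,x_i,\qquad G(b)=P_b\,g(b).$$

For an outlier $o$ and an inlier $x$, let $c_D=\mathbb E|o\cdot b|$ and $F(\theta(b))=\mathbb E|x\cdot b|$. Then $\mathbb Ef=Mc_D+NF$. Define

$$s^2=\frac{\sigma^2d}{D+\sigma^2d},\qquad \lambda=\frac{sF(0)}{c_D},\qquad H=\frac{Nc_D(1-\lambda)}{s}.$$

Note that $\sigma^2/3\le s^2\le\min(\sigma^2,1/2)$.

**Lemma 1.** *Under (2):*

*(a) $s^2\le\lambda\le s$, so that $H\asymp N/\sigma$.*

*(b) $F'(\theta)\ge c\min(\theta/\sigma,1)\cos\theta$ on $[0,\pi/2]$, and $NF''(\theta)=(1+o(1))H$ uniformly for $\theta=o(\sigma)$.*

*(c) $\sup_b|g(b)-\mathbb Eg(b)|=O_P(\sqrt M)$.*

### 2.3. Geometry of the local minimizers

A point $b$ is *critical* if $0\in P_b\,\partial f(b)$. For an index set $I$, let $\operatorname{Zon}(x_I)=\{\sum_{i\in I}t_ix_i:|t_i|\le1\}$. The fact that minimizers are orthogonal to $d$ data points goes back to Späth & Watson (1987).

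**Lemma 2.** *Under (2), parts (a) and (b) hold almost surely for large $N$.*

*(a) Every critical point satisfies $|G(b)|\le d$. The global minimizer $b^*$ is unique up to sign.*

*(b) A point $b$ is a local minimizer if and only if $I=\{i:x_i\cdot b=0\}$ has $d$ elements and $-G(b)$ lies in the interior of $\operatorname{Zon}(x_I)\subset b^\perp$. Every local minimizer is sharp, meaning that $f$ grows at least linearly near it.*

*(c) With probability tending to one, $b^*\in\mathcal C(\alpha)$ for a suitable choice of sign. The largest angle $\theta$ of a critical point in $\mathcal C(\alpha)$ is $O_P(\sqrt r)$.*

By (c), the caps $\mathcal C(\alpha)$ and $\mathcal C(\sigma)$ contain the same critical points with probability tending to one. We compute the mean count in $\mathcal C(\sigma)$.

**Proposition 1** (Mean count). *Under (2), the expected number of local minimizers in $\mathcal C(\sigma)$ is $(1+o(1))\Lambda$, where*

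$$\Lambda=\left(\frac{1+sM/N}{1-\lambda}\right)^{D-1}.\tag{3}$$

*For every $\varepsilon>0$ there is $V$ such that, for large $N$, the cap $\mathcal C(V\sqrt r)$ contributes at least $(1-\varepsilon)\Lambda$ to this mean.*

Formula (3) reflects the different roles of the two kinds of points. Every point adds a kink to $f$, but only the inliers add curvature to $\mathbb Ef$.

### 2.4. Number and spread of the local minimizers

**Theorem 1** (Splitting). *Assume (2) and $\sigma M/N\to\infty$. Then*

$$Z=\Theta_P\big((\sigma M/N)^{D-1}\big).$$

*Moreover, the set of local minimizers in $\mathcal C(\alpha)$ and the set of critical points in $\mathcal C(\alpha)$ both have diameter $\Theta_P(\sigma^2M/N^2)$.*

**Theorem 2** (Uniqueness threshold). *Assume (2). Then $\mathbb P(Z=1)\to1$ if and only if $\sigma M/N\to0$.*

For example, let $M=N^\beta$ with $1<\beta<2$. Without noise, the cap contains a single critical point with probability tending to one (Zhu et al., 2018). Any noise level $\sigma\gg N^{1-\beta}$ produces a diverging number of local minimizers, and a fixed noise level produces order $N^{(\beta-1)(D-1)}$ of them.

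## 3. Limits to the Convergence of Noisy DPCP-PSGM

DPCP-PSGM repeats the update

$$b_k=\frac{b_{k-1}-\mu_kg(b_{k-1})}{|b_{k-1}-\mu_kg(b_{k-1})|}.$$

**Corollary 1.** *Assume (2) and $\sigma M/N\to\infty$, and let $\tau_N>0$ tend to zero. With probability tending to one:*

*(a) Every critical point in $\mathcal C(\alpha)$ is within distance $r/\tau_N$ of $b^*$.*

*(b) There are a nonempty open set $U\subset\mathcal C(\alpha)$ and $\bar\mu>0$, both depending on the data, with the following property. If $b_0\in U$ and all $\mu_k\in(0,\bar\mu]$, then $|b_k-b^*|\ge\tau_Nr$ for every $k$.*

Theorem 3 of Ding et al. (2019) allows every initialization in a cap and arbitrarily small initial steps. By (b), no guarantee of that generality can give accuracy $o(\sigma^2M/N^2)$ relative to $b^*$, however long the method runs. By (a), any method that converges to a critical point in the cap attains that order.

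The corollary makes no claim about the run from the spectral initialization in particular. It also concerns optimization error only. By Lemma 2(c), all these local minimizers are consistent estimates of $\nu$.

## 4. Comparison with the State of the Art

### 4.1. Comparison with landscape results for subspace recovery

Ding et al. (2019) and Maunu et al. (2019) exclude critical points from an annulus around the true solution. Neither describes the critical points inside the annulus, and the inner radius given by Ding et al. does not shrink with $N$ at fixed $\sigma$. Their results cover deterministic data and any codimension. In our narrower setting, Theorem 1 gives matching upper and lower bounds on the size of the inner critical set.

### 4.2. Comparison with flocks of equilibria

The function $f$ is the support function of the zonotope $\sum_i[-x_i,x_i]$, and its local minimizers are the stable resting positions of that body. Domokos et al. (2012) showed that discretizing a smooth convex curve or surface on a regular grid splits each equilibrium into a "flock". They expressed the mean size of a flock through the principal curvatures.

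Formula (3) is the $d$-dimensional form of their expression, evaluated on the expected zonotope. Their surface is fixed, so their flocks have bounded size. Here the discretization is random, the body changes with $N$, and the flock grows without bound.

### 4.3. Comparison with other empirical landscapes

Kac–Rice formulas have been used to study expected counts for smooth empirical risks in high dimension (Maillard et al., 2020; Asgari et al., 2025). For a nonsmooth phase retrieval loss, Wang et al. (2026) enumerate candidate minimizers by their active sets, as we do in Proposition 1. They find sharp spurious minima near the saddles of the population risk. The minimizers in Theorem 1 lie where the population risk is strongly convex.

Our Fourier construction of local time is classical (Geman & Horowitz, 1980). The search for a good scale at every point in Appendix D is in the spirit of Talagrand (1998).

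## Appendix A. Tools and Proofs of Lemmas 1 and 2

We use Hoeffding's inequality, Dudley's entropy bound, Gaussian concentration of suprema, and the following results.

**(T1)** Consider a VC class of bounded index with envelope $e$, and i.i.d. points $x_i$. For $p\ge2$,
$$\mathbb E\sup_\phi\Big|\sum_i(\phi(x_i)-\mathbb E\phi)\Big|^p\le C_p\,\mathbb E\Big(\sum_ie(x_i)^2\Big)^{p/2}$$
(van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). We apply this separately to inliers and outliers. The classes involved are semialgebraic of bounded complexity, hence VC.

**(T2)** If $Y_1,\dots,Y_n$ are i.i.d. in the unit ball of $\mathbb R^d$ with covariance at least $cI$, then
$$\sup_y\mathbb P\Big(\Big|\sum Y_i-y\Big|\le t\Big)\le C\big((1+t)/\sqrt n\big)^d$$
(Esseen, 1966).

**Proof of Lemma 1.** Relative to the uniform law, an inlier has the angular Gaussian density

$$p(x)=s^{-1}\big(1+(s^{-2}-1)(x\cdot\nu)^2\big)^{-D/2}\le 1/s.\tag{4}$$

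Let $R$ be the length of the projection of a uniform point onto a fixed two-dimensional plane. Polar coordinates in a plane containing $\nu$ and $b$ give

$$F(\theta)=\int_0^\pi|\sin(\theta+\varphi)|\,W(\varphi)\,d\varphi,\qquad W(\varphi)=\frac1{\pi s}\,\mathbb E\Big[R\big(1+(s^{-2}-1)R^2\sin^2\varphi\big)^{-D/2}\Big].$$

Hence $F''+F=2W$, $F'(0)=F'(\pi/2)=0$ and $2W(0)=c_D/s$. Solving the resulting boundary value problem for $F'$ gives

$$F'(\theta)=\int_0^{\pi/2}\sin(\min(\theta,\varphi))\cos(\max(\theta,\varphi))\,(-2W'(\varphi))\,d\varphi.$$

Here $W'\le0$, and $W(s/2)-W(s)\ge c/s$ because $s^2\le1/2$. Restricting the integral to $[s/2,s]$ proves the lower bound on $F'$. For $\theta=o(\sigma)$ we have $W(\theta)/W(0)\to1$ and $|F(\theta)-F(0)|\le\theta$. Together with (a), this gives the estimate for $F''$.

For (a), $F$ is smallest at $0$ and has spherical average $c_D$, so $\lambda\le s$. For a standard Gaussian vector $(y,\zeta)\in\mathbb R^d\times\mathbb R$,

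$$F(0)=\mathbb E\frac{s|\zeta|}{\sqrt{|y|^2+s^2\zeta^2}}\ge sc_D,$$

so $\lambda\ge s^2$. Part (c) follows from (T1). ∎

**Proof of Lemma 2.** Almost surely any $D$ data points are linearly independent. So $f>0$, at most $d$ points are orthogonal to any $b$, and $|G(b)|\le d$ at critical points. For a unit vector $y\perp b$ and small $t\ge0$,

$$f(b\cos t+y\sin t)=f(b)\cos t+\Big(G(b)\cdot y+\sum_{i\in I}|x_i\cdot y|\Big)\sin t.$$

Thus $b$ is a local minimizer exactly when the bracket is positive for every $y$, and it is then sharp. Positivity for every $y$ means that $-G(b)$ is interior to $\operatorname{Zon}(x_I)$ in $b^\perp$, which forces $|I|=d$. This proves (b).

Take the normals $b_I,b_J$ of two different $d$-sets and an index $j\notin I\cup J$. Given the other points, $|x_j\cdot b_I|-|x_j\cdot b_J|$ has no atoms. Hence $f(b_I)\ne f(b_J)$ almost surely, which completes (a).

For (c), Lemma 1 gives $\sup|f-\mathbb Ef|=o_P(N)$ and $F(\theta)-F(0)\ge c$ on $[\alpha,\pi/2]$. This locates $b^*$. Uniformly over critical points, $NF'(\theta)\le d+O_P(\sqrt M)$. Lemma 1(b) then gives $\theta=O_P(\sigma\sqrt M/N)$ within $\mathcal C(\alpha)$. ∎

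## Appendix B. Proof of Proposition 1

Let $p_i$ be the density of $x_i$ with respect to surface measure. Let $G_I$ be $G$ with the points in $I$ removed. Apply the coarea formula to the equations $x_i\cdot b=0$, $i\in I$, whose Jacobian in $b$ is $|\det x_I|$, computed in $b^\perp$. By Lemma 2(b), the expected count equals

$$\int_{\mathcal C(\sigma)}\sum_{|I|=d}\int_{(\mathbb S^d\cap b^\perp)^d}|\det x_I|\;\mathbb P\big(-G_I(b)\in\operatorname{Zon}(x_I)\big)\prod_{i\in I}p_i(x_i)\,dx_I\,db.\tag{5}$$

The set $\operatorname{Zon}(x_I)$ has volume $2^d|\det x_I|$ and lies in the ball of radius $d$.

*The density of $G_I(b)$.* An outlier contributes a vector whose density is proportional to $(1-|y|^2)^{-1/2}$ on the unit ball of $b^\perp$. This density lies in $L^{4/3}$, so its characteristic function lies in $L^4$. The characteristic function is also bounded in modulus by $e^{-c\min(|\xi|^2,1)}$.

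There are at least $M-d$ such summands among at most $2M$ independent bounded ones. Fourier inversion therefore shows that the density of $G_I(b)$ is at most $CM^{-d/2}$. It also shows that this density differs uniformly by $o(M^{-d/2})$ from the Gaussian density with the same mean and covariance.

For a tail bound, split the sum into two halves, each containing half of the outliers. If the total deviates from its mean by $t$, one half deviates by at least $t/2$. Apply Hoeffding's inequality to that half and the density bound to the other. Since $|\mathbb EG_I(b)|\ge cN\theta/\sigma$ on $\mathcal C(\sigma)$, the density on the ball of radius $d$ is at most

$$CM^{-d/2}e^{-c\theta^2/r}.\tag{6}$$

For $\theta\le V\sqrt r$ with $V$ fixed, the mean has length $(1+o(1))H\theta$. The covariance is $\varsigma^2(I+o(1))$, where $\varsigma^2\asymp M$ does not depend on $b$. The density on that ball is then

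$$(1+o(1))\,(2\pi\varsigma^2)^{-d/2}e^{-H^2\theta^2/(2\varsigma^2)}.\tag{7}$$

*The determinant.* Put $\kappa=M+N/s$. By (4),

$$\sum_{|I|=d}\int2^d(\det x_I)^2\prod_{i\in I}p_i(x_i)\,dx_I\le C\kappa^d.\tag{8}$$

If $\theta=o(\sigma)$, then $p=(1+o(1))/s$ on $\mathbb S^d\cap b^\perp$. Give weight $1$ to outliers and $1/s$ to inliers. The sum over $I$ of the products of these weights is $(1+O(1/N))\kappa^d/d!$. Also, $d$ independent uniform unit vectors in $\mathbb R^d$ have $\mathbb E\det^2=d!/d^d$, and $c_D=2|\mathbb S^{d-1}|/(d|\mathbb S^d|)$. So the left side of (8) equals $(1+o(1))(c_D\kappa)^d$.

By (6) and (8), the region $\theta>V\sqrt r$ contributes at most $Ce^{-cV^2}\Lambda$ to (5). Since $\varsigma/H\asymp\sqrt r$, the integral of (7) over $\mathcal C(V\sqrt r)$ is $H^{-d}(1+O(e^{-cV^2})+o(1))$. Both claims follow from $(c_D\kappa/H)^d=\Lambda$. ∎

## Appendix C. Localization

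In this appendix $A\ge a_0>0$, and constants may depend on $a_0$. Fix $V\ge1$. Take a center $q\in\mathcal C(V\sqrt r)$ and a scale $h\in[r,8V\sqrt r]$, and set $m=Mh\ge a_0^2$.

Identify $q^\perp$ with $\mathbb R^d$, and let $B_t$ be its closed ball of radius $t$. For $w\in B_2$ define

$$b(w)=\frac{q+hw}{|q+hw|},\qquad k_w(x)=\operatorname{sign}(x\cdot b(w))\,P_qP_{b(w)}x,\qquad \Gamma(w)=\sum_ik_w(x_i).$$

Thus $\Gamma(w)=P_qG(b(w))$. On this chart $\theta=o(\sigma)$, so the eigenvalues $NF''$ and $NF'\cot\theta$ of the Hessian of $\mathbb Ef$ are $(1+o(1))H$. Hence

$$\nabla_w\mathbb E\Gamma=Hh\,(I+o(1)),\qquad Hh\asymp\sqrt m\,\sqrt{h/r}.\tag{9}$$

Call a point $x$ *near* if $|x\cdot q|\le3h|P_qx|$, and *far* otherwise. For a far point, $\operatorname{sign}(x\cdot b(w))$ is constant on $B_2$. Let $n$ be the number of near outliers, so that $\mathbb En\asymp m$. Let $\mathcal H$ be the σ-field generated by the inliers and by the indices and positions of the near outliers.

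Let $\bar U$ be the sum of $\operatorname{sign}(x\cdot q)x$ over the far outliers, minus its conditional mean given $\mathcal H$. Define the events

$$\mathcal E=\{b(B_1)\text{ contains a critical point}\},\qquad \mathcal N=\{n>M/2\}\cup\{|\bar U|>\sqrt M\,h^{-1/4}\}.$$

By Hoeffding's inequality, $\mathbb P(\mathcal N)=O(r^p)$ for every $p$.

**Lemma 3.** *There is an $\mathcal H$-measurable $\Omega\ge1$, each of whose moments is bounded uniformly in $N,q,h$, with the following properties for large $N$.*

*(a) Outside $\mathcal N$, if $b(w)$ and $b(w')$ are critical for some $w,w'\in B_1$ with $|w-w'|\ge1/4$, then $\Omega\ge c\sqrt{h/r}$.*

*(b) For every $\mathcal H$-measurable $Y\ge0$,*
$$\mathbb E[Y1_{\mathcal E\setminus\mathcal N}]\le Ch^{d/2}\,\mathbb E\big[Y(\Omega+\sqrt{h/r})^d\big].$$

**Proof.** Put $\Delta=\mathbb E[\Gamma\mid\mathcal H]-\mathbb E\Gamma$ and $\Omega=1+m^{-1/2}\sup_{B_2}|\Delta(w)-\Delta(0)|$. The class $\{k_w-k_0\}$ has envelope $C(1_{\rm near}+h)$. By (4), the expected number of near points is at most $C(M+N/\sigma)h\le Cm$. Jensen's inequality and (T1) therefore bound the moments of $\Omega$.

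We have $\Gamma(w)-\mathbb E[\Gamma(w)\mid\mathcal H]=P_qP_{b(w)}\bar U$. Outside $\mathcal N$,

$$|P_qP_{b(w)}\bar U-P_q\bar U|\le2h|\bar U|\le2h^{1/4}\sqrt m.\tag{10}$$

So the increments of $\Gamma$ differ from those of $\mathbb E\Gamma$ by at most $C\Omega\sqrt m$. Since $|\Gamma|\le d$ at critical points, (9) proves (a). It also shows that $|\Gamma(0)|\le C(\Omega+\sqrt{h/r})\sqrt m$ on $\mathcal E\setminus\mathcal N$.

Given $\mathcal H$, the vector $\Gamma(0)$ is a translate of $P_q\bar U$. When $n\le M/2$, (T2) gives

$$\sup_y\mathbb P\big(|P_q\bar U-y|\le t\sqrt m\;\big|\;\mathcal H\big)\le Ct^dh^{d/2}\qquad(t\ge1).\tag{11}$$

This proves (b). ∎

**Lemma 4.** *Let $\mathcal K$ be the set of critical points in $\mathcal C(V\sqrt r)$, and let $Z_V$ be the number of local minimizers there. Then $\operatorname{diam}\mathcal K=O_P(r)$. If $A$ is also bounded above, then $\mathbb EZ_V^2=O(1)$.*

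**Proof.** For each $h=2^jr\le8V\sqrt r$ with $j\ge0$, take an $(h/4)$-net of $\mathcal C(V\sqrt r)$ with at most $C_V(\sqrt r/h)^d$ centers. The union of all the corresponding events $\mathcal N$ has probability $O(r^p)$ for every $p$, and we discard it. This does not affect the second claim, because in that case $Z_V\le(2M)^d=O(r^{-d})$.

If $\mathcal K$ is nonempty with diameter at most $r/2$, it lies in $b(B_1)$ for a chart with $j=0$. If its diameter is larger, that diameter lies in $(h/4,h/2]$ for some $j\ge1$. Then $\mathcal K\subset b(B_1)$ for a chart of that scale, and Lemma 3(a) gives $\Omega\ge c2^{j/2}$ in that chart.

By Lemma 3(b), scale $j\ge1$ occurs with probability at most

$$C_V(\sqrt r/h)^d\,h^{d/2}\sup_q\mathbb E\Omega^d\le C_V2^{-jd/2}.$$

Summing over large $j$ proves the first claim.

For the second, let $n'$ be the number of all near points of a chart. By Lemma 2(b), $b(B_1)$ contains at most $(n')^d$ local minimizers. For bounded $A$, each $L^p$ norm of $n'$ is $O(2^j)$. Lemma 3(b) gives

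$$\mathbb EZ_V^2\le o(1)+C_V\sum_{j\ge0}\sup_q\mathbb E\big[(n')^{2d}\,\Omega^d\,1\{\Omega\ge c2^{j/2}\}\big].$$

The sum is bounded, by Cauchy–Schwarz and the moment bounds on $\Omega$. ∎

## Appendix D. Positivity of a Local Time

Let $\pi_0$ be the uniform law of $(u,t)$ on $\mathbb S^{d-1}\times[-3,3]$. Let $\mathbb G$ be the centered Gaussian process on $L^2(\pi_0)$ with covariance $\operatorname{Cov}_{\pi_0}$. Fix a Lipschitz map $a:B_2\to\mathbb R^d$, and take the continuous version of

$$\Psi(w)=a(w)+\mathbb G\bar k_w,\qquad \bar k_w(u,t)=\operatorname{sign}(u\cdot w+t)\,u.$$

*Nondegeneracy.* Let $\phi=\xi\cdot\bar k_w+\xi'\cdot\bar k_{w'}$. Fix $u$ and an interval $J$ of length $\rho$ that contains $-u\cdot w$ and $-u\cdot w'$ at distance at least $\rho/6$ from its ends.

On the first and last sixths of $J$, $\phi$ equals $\mp(\xi+\xi')\cdot u$. Between its two jumps, it equals one of $\pm(\xi-\xi')\cdot u$. Therefore

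$$\min_{y\in\mathbb R}\int_J(\phi-y)^2dt\ge\frac\rho3\big((\xi+\xi')\cdot u\big)^2+\frac14|u\cdot(w-w')|\,\big((\xi-\xi')\cdot u\big)^2.$$

Thin bands around equators have uniformly small measure. So the integral of the right side over any set of $u$ of probability at least $1/3$ is at least

$$c\big(\rho\,|\xi+\xi'|^2+|w-w'|\,|\xi-\xi'|^2\big).\tag{12}$$

Taking $J=[-3,3]$ gives, for all $w,w'\in B_2$,

$$\operatorname{Var}_{\pi_0}\phi\ge c\,\mathcal Q,\qquad \mathcal Q:=|\xi+\xi'|^2+|w-w'|\,|\xi-\xi'|^2.\tag{13}$$

Moreover $\iint e^{-c\mathcal Q}\,d\xi\,d\xi'=C|w-w'|^{-d/2}$, which is integrable on $B_2\times B_2$.

*Local time.* For a Schwartz function $\psi$ with integral one and a Borel set $Q\subset B_2$, define

$$\mathcal L(Q)=\lim_{\varepsilon\to0}\int_Q\varepsilon^{-d}\psi(\Psi(w)/\varepsilon)\,dw.$$

By Fourier inversion, (13) and dominated convergence, this limit exists in $L^2$ and does not depend on $\psi$. It satisfies

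$$\mathbb E\mathcal L(Q)^2\le C\iint_{Q\times Q}|w-w'|^{-d/2}\,dw\,dw'.\tag{14}$$

Choosing a Gaussian $\psi$ shows that $\mathcal L$ is nonnegative and finitely additive.

**Lemma 5.** *Almost surely, if $\Psi$ has a zero in $B_1$, then $\mathcal L(B_{3/2})>0$.*

**Proof.** Divide $[-3,3]$ into intervals of length $\rho_j=6\cdot2^{-j}$. Let $\Pi_j$ average a function over these intervals in $t$, for each fixed $u$. Let $\mathcal F_j$ be generated by the variables $\mathbb G\Pi_j\phi$, $\phi\in L^2(\pi_0)$. These σ-fields increase, and their limit determines $\Psi$.

Given $\mathcal F_j$, the field $\Psi$ is Gaussian with mean $\Psi_j(w)=a(w)+\mathbb G\Pi_j\bar k_w$. The conditional variance of $\mathbb G\phi$ is $\|\phi-\Pi_j\phi\|_2^2$.

*Step 1: a conditional chance at one scale.* Call $z$ *$j$-good* if, for a set of $u$ of probability greater than $1/3$, the number $-u\cdot z$ lies in the open middle half of its interval. The $j$-good points form an open set.

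Let $z$ be uniform in a ball of radius $C_1\rho_j$. For each $u$, the middle-half event has probability close to $1/2$ when $C_1$ is a large constant. By Fubini's theorem, every such ball in $B_2$ contains a rational $j$-good point.

Let $B'\subset B_{3/2}$ be the ball of radius $\rho_j/12$ around a $j$-good point. For $w,w'\in B'$, the bound (12) applies to the conditional variance with $\rho=\rho_j$. Thus $(\Psi(w),\Psi(w'))$ has conditional density at most $C(\rho_j|w-w'|)^{-d/2}$. The conditional covariance of $\Psi(w)$ lies between $c\rho_jI$ and $C\rho_jI$.

On the event $\sup_{B'}|\Psi_j|\le C_2\sqrt{\rho_j}$, it follows that

$$\mathbb E[\mathcal L(B')\mid\mathcal F_j]\ge c\rho_j^{d/2},\qquad \mathbb E[\mathcal L(B')^2\mid\mathcal F_j]\le C\rho_j^d.$$

By Cauchy–Schwarz, on the same event,

$$\mathbb P(\mathcal L(B_{3/2})>0\mid\mathcal F_j)\ge c(C_2)>0.\tag{15}$$

Almost surely, this implication holds simultaneously for all $j$ and all rational centers.

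*Step 2: every point has infinitely many regular scales.* For $z\in B_1$ and large $j$, put

$$\zeta_j(z)=\rho_j^{-1/2}\sup\big\{|\mathbb G(\Pi_j\bar k_w-\bar k_{w'})|:\ |w-z|,\,|w'-z|\le(C_1+2)\rho_j\big\}.$$

The functions in this supremum are bounded by $2\cdot1\{|u\cdot z+t|\le C\rho_j\}$. Also $\|\bar k_w-\bar k_{w'}\|_2^2\le C|w-w'|$, and $\Pi_j$ is a contraction. Dudley's bound gives $\mathbb E\zeta_j(z)\le C$.

The sum $S_l(z)=\sum_{l<j\le2l}\zeta_j(z)$ is itself the supremum of a Gaussian process. By the same pointwise bound, the variance of that process is at most

$$C\sum_{l<i,j\le2l}2^{-|i-j|/2}\le Cl.$$

Gaussian concentration gives $\mathbb P(S_l(z)>(C+y)l)\le e^{-cy^2l}$.

A $\rho_{2l}$-net of $B_1$ needs at most $C4^{dl}$ points. Take $y$ to be a large constant and apply the Borel–Cantelli lemma. Almost surely, for all large $l$, every point $z$ of the net has $\zeta_j(z)\le C+y$ for some $j\in(l,2l]$.

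*Step 3: conclusion.* Suppose $\Psi(w^*)=0$ with $w^*\in B_1$. Apply Step 2 to the net points nearest to $w^*$. Since $a$ is Lipschitz, there are infinitely many $j$ such that

$$|\Psi_j(w)|\le C_2\sqrt{\rho_j}\quad\text{whenever }|w-w^*|\le(C_1+1)\rho_j,$$

with $C_2$ deterministic. This region contains a ball $B'$ from Step 1, so (15) holds infinitely often. By Lévy's zero–one law, the left side of (15) converges almost surely to $1\{\mathcal L(B_{3/2})>0\}$. That indicator therefore equals one. ∎

## Appendix E. From Local Time to Local Minimizers

Assume $A\to\infty$, and use the charts of Appendix C with $h=r$, so that $m=A^2$. Let $\mathcal G$ be generated by the inliers, the indices of the near outliers, and the far outliers.

Let $\Omega_{\rm in}$ be the supremum over $B_2$ of the norm of the centered inlier sum of $k_w-k_0$. By (T1), $\mathbb E\Omega_{\rm in}^2\le CNr/\sigma=CA$. For a fixed large $T$, define the $\mathcal G$-measurable event

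$$\mathcal A=\mathcal N^c\cap\big\{|n-\mathbb En|\le TA,\ \ \Omega_{\rm in}\le A^{3/4},\ \ |\mathbb E[\Gamma(0)\mid\mathcal G]|\le T^2A\big\}.$$

On $\mathcal A$ we have $n\asymp A^2$ for large $N$.

Fix positive $\tau_N\to0$. Let $\mathcal B$ be the event that $\mathcal E$ occurs, while the set of $w\in B_2$ for which $b(w)$ is a local minimizer has fewer than $\tau_NA^d$ elements or has diameter less than $\tau_N$.

**Lemma 6.** *$\mathbb P(\mathcal B\mid\mathcal G)\to0$, uniformly on $\mathcal A$ and in $q$.*

**Proof.** Fix any sequence of centers and of conditioning values in $\mathcal A$. All probabilities below are conditional. It suffices to prove convergence along a subsequence.

*Step 1: the Gaussian limit.* A near outlier has the form $\omega(t)(u+htq)$, where $\omega(t)=(1+h^2t^2)^{-1/2}$. The pairs $(u_i,t_i)$ are i.i.d., with density $1+O(h^2)$ relative to $\pi_0$. In these coordinates,

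$$k_w=\omega(t)\Big(\bar k_w-\frac{h^2|u\cdot w+t|}{1+h^2|w|^2}\,w\Big).$$

The difference $k_w-\bar k_w$ is $O(h^2)$, and its increments have $L^2$ norm $O(h^2|w-w'|^{1/2})$. Hence (13) also holds for $k_w$ under the law of a near outlier, for large $N$.

The function $\mathbb E[\Gamma(w)\mid\mathcal G]$ is the sum of four terms:

- the unconditional mean $\mathbb E\Gamma(w)$;
- $(n-\mathbb En)\big(\mathbb E[k_w\mid\text{near outlier}]-\mathbb E[k_w\mid\text{far outlier}]\big)$;
- the centered inlier sum;
- $P_qP_{b(w)}\bar U$.

The first two are $O(A)$-Lipschitz, by (9) and the definition of $\mathcal A$. The last two have increments $o(A)$, by the bound on $\Omega_{\rm in}$ and (10). The total is $O(A)$ at $w=0$. By Arzelà–Ascoli, $n^{-1/2}\mathbb E[\Gamma\mid\mathcal G]$ converges uniformly to a Lipschitz map $a$ along a subsequence.

The classes $\{k_w\}$ are uniformly bounded and VC, with $\mathbb E|k_w-k_{w'}|^2\le C|w-w'|$, and their covariances converge to those of $\bar k_w$. The functional central limit theorem for triangular arrays (van der Vaart & Wellner, 1996, Theorem 2.11.1) gives

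$$\Psi_N:=\Gamma/\sqrt n\ \Rightarrow\ \Psi\quad\text{in the uniform norm on }B_2.$$

*Step 2: a configuration that forces a local minimizer.* Choose a nonzero real Schwartz function $\chi$ whose Fourier transform is supported in $B_{1/8}$. For large $R_0$, a positive multiple $\psi$ of $(R_0^2-|y|^2)\chi(y)^2$ has integral one. It satisfies $\psi\le C1_{B_{R_0}}$, and $\hat\psi$ is supported in $B_{1/4}$.

Partition $\mathbb S^{d-1}$ into finitely many sets $U_l$ of positive measure and Euclidean diameter at most one. For $w\in B_{3/2}$, let $E_w$ be the event that each set

$$\{(u,t):u\in U_l,\ 0<u\cdot w+t<1/(4n)\}$$

contains exactly $K$ near outliers, where $K$ is a constant chosen below. Let $S(w)$ be the union of these sets. Each has probability of order $1/n$, so $\mathbb P(E_w)\ge c$.

We claim that $E_w$ and $|\Gamma(w)|\le R_0$ together force a local minimizer within distance $1/n$ of $w$. Write $f(b(w))=h\Phi(w)/\gamma(w)$, where

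$$\Phi(w)=h^{-1}\sum_i|x_i\cdot(q+hw)|,\qquad\gamma(w)=\sqrt{1+h^2|w|^2}.$$

The function $\Phi$ is convex, and $h^2\Phi\le4m\le C_0n$. Moreover $\Gamma=\nabla\Phi-\Phi\nabla\gamma/\gamma$, where $\nabla\Phi$ is the subgradient with $\operatorname{sign}(0)=0$.

Let $|y|=1/n$. On $E_w$, at least $K$ outliers satisfy $u\cdot y\le-1/(2n)$ and $0<u\cdot w+t<1/(4n)$. Each adds at least $1/(4n)$ to $\Phi(w+y)-\Phi(w)-\nabla\Phi(w)\cdot y$, and every other point adds a nonnegative amount. Since $\nabla^2\gamma\preceq h^2I$,

$$\Phi(w+y)-\Phi(w)\frac{\gamma(w+y)}{\gamma(w)}\ge\frac1n\Big(\frac K4-R_0-\frac{C_0}2\Big).$$

Choose $K>4R_0+2C_0$. Then $f\circ b$ is larger on the boundary of the ball than at its center, which proves the claim.

For a Borel set $Q\subset B_{3/2}$, define

$$X_N(Q)=\int_Q\frac{1_{E_w}}{\mathbb P(E_w)}\,n^{d/2}\,\psi(\Gamma(w))\,dw.$$

A single local minimizer accounts for a set of $w$ of volume at most $Cn^{-d}$. Hence

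$$\#\{\text{local minimizers within }1/n\text{ of }Q\}\ge c\,n^{d/2}X_N(Q).\tag{16}$$

*Step 3: $X_N$ approximates the local time.* Let $Y_{N,\varepsilon}(Q)=\int_Q\varepsilon^{-d}\psi(\Psi_N/\varepsilon)\,dw$. By Fourier inversion,

$$X_N-Y_{N,\varepsilon}=(2\pi)^{-d}\int_Q\!\int\Big(\frac{1_{E_w}}{\mathbb P(E_w)}\hat\psi(\xi/\sqrt n)-\hat\psi(\varepsilon\xi)\Big)e^{i\xi\cdot\Psi_N(w)}\,d\xi\,dw.$$

Expand the second moment. For large $n$, only frequencies $|\xi|,|\xi'|\le\sqrt n/4$ occur. Put $\phi=(\xi\cdot k_w+\xi'\cdot k_{w'})/\sqrt n$ and $z=\mathbb Ee^{i\phi}$. Since $|\phi|\le1/2$, we have $|z|\ge1/2$ and $|z|\le e^{-c\operatorname{Var}\phi}$. By (13), $|z|^n\le e^{-c\mathcal Q}$.

Let $E$ be $E_w$, $E_{w'}$ or their intersection, and let $S$ be $S(w)$, $S(w')$ or their union, respectively. On $E$, boundedly many points lie in $S$. Given those points, the others are i.i.d. on $S^c$, and

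$$\big|\mathbb E[e^{i\phi}\mid S^c]-z\big|\le C\|\phi\|_\infty/n.$$

Thus $\mathbb E[e^{i\sum_j\phi(u_j,t_j)}\mid E]$ has modulus at most $C|z|^n$. For fixed $\xi,\xi'$ we have $\|\phi\|_\infty\to0$, so this expectation equals $(1+o(1))z^n$.

For fixed $w\ne w'$, the set $S(w)\cap S(w')$ has probability $o(1/n)$. The Poisson limit of the multinomial law then gives $\mathbb P(E_w\cap E_{w'})/(\mathbb P(E_w)\mathbb P(E_{w'}))\to1$. By dominated convergence,

$$\limsup_N\mathbb E|X_N-Y_{N,\varepsilon}|^2\le C\int|1-\hat\psi(\varepsilon\xi)|\,|1-\hat\psi(\varepsilon\xi')|\,e^{-c\mathcal Q}\,d\xi\,d\xi'\,dw\,dw'.$$

The right side tends to zero with $\varepsilon$. Each $Y_{N,\varepsilon}$ is a continuous functional of $\Psi_N$. So, jointly for finitely many sets $Q$,

$$\Big(\inf_{B_1}|\Psi_N|,\ (X_N(Q))_Q\Big)\Rightarrow\Big(\min_{B_1}|\Psi|,\ (\mathcal L(Q))_Q\Big).\tag{17}$$

*Step 4: conclusion.* Cut $B_{3/2}$ into pieces $Q$ by a cubic grid of small mesh $\eta$. Let $\Xi_N$ and $\Xi$ be the $(3^d+1)$-th largest of the values $X_N(Q)$ and $\mathcal L(Q)$, respectively.

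Among any $3^d+1$ pieces, two are at distance at least $\eta$. By (16), for large $N$ the event $\mathcal B$ therefore implies both $\Xi_N\le C\tau_N$ and $\inf_{B_1}|\Psi_N|\le d/\sqrt n$. By (17) and Lemma 5,

$$\limsup_N\mathbb P(\mathcal B)\le\mathbb P\big(\mathcal L(B_{3/2})>0,\ \Xi=0\big)\le\mathbb P\Big(0<\mathcal L(B_{3/2})\le3^d\max_Q\mathcal L(Q)\Big).$$

By (14), $\sum_Q\mathbb E\mathcal L(Q)^2\le C\eta^{d/2}$. The last probability thus tends to zero as $\eta\to0$. ∎

## Appendix F. Proofs of the Main Results

**Proof of Theorem 1.** Lemma 2(c), Proposition 1 and Markov's inequality give $Z=O_P(A^d)$. Lemmas 2(c) and 4 bound both diameters by $O_P(r)$.

For the lower bounds, fix $V$, a large $T$, and a positive sequence $\tau_N\to0$. In a chart with $h=r$, let $Y$ be the indicator that at least one of the following holds:

$$\Omega>T,\qquad|n-\mathbb En|>TA,\qquad\Omega_{\rm in}>A^{3/4},\qquad|\Gamma(0)-\mathbb E[\Gamma(0)\mid\mathcal G]|>TA.$$

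The last difference is a centered sum over the near outliers, so $Y$ is $\mathcal H$-measurable. Chebyshev's inequality gives $\mathbb EY\le C/T^2+o(1)$. By Lemma 3(b) and Cauchy–Schwarz,

$$\mathbb P\big((\mathcal E\setminus\mathcal N)\cap\{Y=1\}\big)\le Cr^{d/2}\big(T^{-1}+o(1)\big).$$

On $(\mathcal E\setminus\mathcal N)\cap\{Y=0\}$, the proof of Lemma 3 gives $|\Gamma(0)|\le CTA$. Hence $\mathcal A$ occurs there when $T$ is large.

The vector $\mathbb E[\Gamma(0)\mid\mathcal G]$ equals $P_q\bar U$ plus an $\mathcal H$-measurable vector. So (11) gives $\mathbb P(\mathcal A)\le CT^{2d}r^{d/2}$. Combining these bounds with Lemma 6, for fixed $T$,

$$\mathbb P(\mathcal B)\le Cr^{d/2}\big(T^{-1}+o(1)\big).$$

Cover $\mathcal C(V\sqrt r)$ by at most $C_Vr^{-d/2}$ sets $b(B_1)$. Take a union bound, and let $N\to\infty$ and then $T\to\infty$. With probability tending to one, $\mathcal B$ occurs in none of these charts.

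By Lemma 2(c), $\liminf_N\mathbb P(b^*\in\mathcal C(V\sqrt r))\to1$ as $V\to\infty$. If $b^*\in b(B_1)$ for a chart in which $\mathcal B$ fails, that chart contains at least $\tau_NA^d$ local minimizers, with angular diameter at least $\tau_Nr/2$. Since $\tau_N\to0$ was arbitrary, the lower bounds follow. ∎

**Proof of Theorem 2.** Suppose $A\to0$. Then $\sigma\le A\to0$, so $\Lambda\to1$. Let $Z'$ be the number of local minimizers in $\mathcal C(\sigma)$. By Lemma 2(c), $Z'=Z\ge1$ with probability tending to one. By Proposition 1,

$$\mathbb P(Z'\ge2)\le\mathbb EZ'-\mathbb P(Z'\ge1)\to0.$$

Conversely, suppose $A\to a\in(0,\infty]$ along a subsequence. If $a=\infty$, Theorem 1 gives $\mathbb P(Z=1)\to0$ along it.

If $a<\infty$, then $\liminf\Lambda\ge1+a/\sqrt3$. By Proposition 1, there are $V$ and $\delta>0$ such that $\mathbb EZ_V\ge1+\delta$ eventually. Then

$$\delta\le\mathbb E[Z_V1\{Z_V\ge2\}]\le\big(\mathbb EZ_V^2\big)^{1/2}\,\mathbb P(Z_V\ge2)^{1/2}.$$

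By Lemma 4, $\mathbb P(Z\ge2)$ stays bounded away from zero. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 1 and Lemma 2(c). The same results give, with probability tending to one, a local minimizer $\hat b$ in the interior of $\mathcal C(\alpha)$ with $|\hat b-b^*|\ge2\tau_Nr$.

We have $\hat b\cdot g(b)\le f(\hat b)$, and $\hat b$ is sharp. So there is $\kappa_0>0$ such that, for $b$ near $\hat b$,

$$G(b)\cdot(b-\hat b)\ge f(b)-f(\hat b)-\tfrac12f(b)|b-\hat b|^2\ge\kappa_0|b-\hat b|.$$

A step of size $\mu$ sends $b$ to $b^+=b-\mu G(b)+O(\mu^2)$. Hence, with a data-dependent constant $C'$,

$$|b^+-\hat b|^2\le|b-\hat b|^2-2\mu\kappa_0|b-\hat b|+C'\mu^2.$$

Choose $\delta\le\tau_Nr$ so small that this holds on $U=\{b:|b-\hat b|<\delta\}\subset\mathcal C(\alpha)$. For small enough $\bar\mu$, a step cannot increase the distance to $\hat b$ when that distance is at least $\delta/2$. When it is less than $\delta/2$, a step cannot raise it to $\delta$. The iterates therefore remain in $U$, which proves (b). ∎

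## References

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Vidal, R., Tsakiris, M. C., and Robinson, D. P. Noisy dual principal component pursuit. *International Conference on Machine Learning*, 2019.

Domokos, G., Lángi, Z., and Szabó, T. On the equilibria of finely discretized curves and surfaces. *Monatshefte für Mathematik*, 2012. arXiv:1106.0626.

Esseen, C.-G. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 5, 1966.

Geman, D. and Horowitz, J. Occupation densities. *Annals of Probability*, 8(1), 1980.

Maillard, A., Ben Arous, G., and Biroli, G. Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, 2020.

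Maunu, T., Zhang, T., and Lerman, G. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20(37), 2019.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A), 2018.

Späth, H. and Watson, G. A. On orthogonal linear ℓ1 approximation. *Numerische Mathematik*, 51, 1987.

Talagrand, M. Multiple points of trajectories of multiparameter fractional Brownian motion. *Probability Theory and Related Fields*, 112, 1998.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *Journal of Machine Learning Research*, 19(18), 2018.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wang, P., Díaz, M., and Jiang, L. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

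Zhu, Z., Wang, Y., Robinson, D. P., Naiman, D. Q., Vidal, R., and Tsakiris, M. C. Dual principal component pursuit: Improved analysis and efficient algorithms. *Neural Information Processing Systems*, 2018.
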